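\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ln}{\mathcal{L}_n}
\newcommand{\en}[1]{\|#1\|_n}
\newcommand{\dn}[1]{\|#1\|_*}
\newcommand{\ip}[2]{\langle #1,#2\rangle_n}
\newcommand{\ul}{\underline{\lambda}}
\newcommand{\Db}{\overline{\Delta}}
\newcommand{\Dh}{\widehat{\Delta}}
\newcommand{\Th}{\widehat{T}}
\newcommand{\eps}{\epsilon_n}

\title{Early stopping for boosting algorithms:\\ Matching the best iterate with localized complexities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The natural benchmark for a stopping rule is the smallest error among the iterates of the run at hand. Beyond linear updates, the theory of boosting has compared instead with a worst-case rate. We show that the benchmark itself can be attained. For any class of weak learners and any smooth, convex and locally strongly convex loss, we prove deterministic upper and lower bounds of the same form on the error of every iterate. Their main terms are the smallest error seen so far and a transform of the localized complexity, evaluated at the current gradient norm. These bounds lead to a stopping rule that is calibrated by one additional run on synthetic noise. For regular kernels, its squared error is within a constant factor of that of the best iterate, up to a remainder of order $1/n$ with no logarithm. This holds for every bounded target, with $L^2$-boost, with LogitBoost, and with AdaBoost while its training margins stay bounded below. With small step sizes, the same guarantee holds for greedy boosting of decision stumps and, under Gaussian noise of known variance, for $L^2$-boost with any class of weak learners.
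\end{abstract}

\section{Introduction}

A boosting algorithm builds its estimate from small additive corrections, and it fits the noise if it runs for long enough. The number of steps is thus its regularization parameter. In simulations, a rule for choosing this number is judged against the \emph{gold standard}, the iterate of the same run that lies closest to the true function.

Most of the theory uses a different yardstick. Early stopping is consistent in broad generality~\cite{ZY,BT}, and it gives minimax rates for $L^2$-boosting over spline and kernel classes~\cite{BY,RWY}. Wei, Yang and Wainwright~\cite{WYW} extended the latter results to general losses by means of the localized Gaussian complexity. Bounds of this type are now available for mirror descent~\cite{KRV,WKR}, and Su et al.~\cite{SLL} give conditions under which greedy $L^2$-boosting attains a minimax rate. The paper~\cite{WYW} poses the problem of matching the gold standard, and then answers it in the minimax sense over a Hilbert ball. For an individual target, the best iterate can be polynomially more accurate than the minimax rate.

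Guarantees for individual targets are classical when the iterates are linear in the responses~\cite{Kneip,BeY}; see~\cite{BHR} for sequential rules in that case. Much less is known without linearity. Bellec and Zhang~\cite{BZ} analyze Stein's unbiased risk estimate for Lipschitz estimators under Gaussian noise. Their remainder grows with the number of candidates and can be of order $n^{-1/2}$. Hold-out validation and noise injection~\cite{OLT} assess a run on reduced or perturbed data. These results do not reach the gold standard for LogitBoost and AdaBoost, whose responses are binary with unknown probabilities, or for greedy boosting, whose iterates are discontinuous in the data. Can the best iterate be matched for such algorithms?

Our main contribution is to show that it can. The key is to measure the progress of a run by the norm of its current gradient, and not by the number of steps. On this scale, the localized complexity controls overfitting from both sides, for every data set, every target and every class of weak learners (Theorem~\ref{thm:law}). Since the gradient norm is observed, we can compare the run with a run on pure noise at the same gradient norm. This comparison gives the stopping rule (Theorem~\ref{thm:rule}). It needs no eigenvalues and returns an unaveraged iterate, two features that~\cite{WYW} asks for.

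Several ingredients are borrowed. The lower bound in Theorem~\ref{thm:law} is the analogue of Bellec's noise barrier for penalized estimators~\cite{Bellec}. For least squares, boosting is subgradient descent on the largest correlation with the residual~\cite{FGM}, and Lemma~\ref{lem:tilt} below is then the classical fact that subgradient steps approach every point of a lower level set. Proposition~\ref{prop:edge} uses the suffix-averaging device of Shamir and Zhang~\cite{SZ}. The selection criterion has the form introduced by Goldenshluger and Lepski~\cite{GL}, and calibration by fitting random signs goes back to Rademacher penalties~\cite{Kolt}. To our knowledge, what is new is that the noise barrier also bounds the overfitting of boosting from \emph{above}, together with the resulting guarantees.

Section~\ref{sec:back} describes the algorithms and the benchmark. Section~\ref{sec:main} states the main results, and Section~\ref{sec:ex} applies them to kernels, trees and general dictionaries. Section~\ref{sec:proofs} contains the proofs, apart from some technical steps that appear in the appendix.

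\section{Background and problem formulation}
\label{sec:back}

We observe independent responses $Y_1,\dots,Y_n$ at fixed covariates $x_1,\dots,x_n$. We identify a function with its vector of values at the covariates, and write $\ip{f}{g}=\frac1n\sum_i f_ig_i$, with associated norm $\en{\cdot}$. For a loss $\phi(y,a)$, primes denote derivatives in $a$. The empirical loss and its residual vector are
\[
\Ln(f):=\frac1n\sum_{i=1}^n\phi(Y_i,f_i),\qquad r(f)_i:=-\phi'(Y_i,f_i).
\]
The target $f^*$ is defined by letting $f^*_i$ minimize $a\mapsto\E\,\phi(Y_i,a)$, and the \emph{noise} is the vector $\xi:=r(f^*)$. We assume no smoothness of $f^*$, and no relation between $f^*$ and the weak learners.

\subsection{Boosting and the gold standard}

A class of weak learners is a compact set $\D\subset\R^n$ such that $\D=-\D$ and $\en{g}\le1$ for all $g\in\D$. Let $\F$ be its convex hull, and define the seminorm $\dn{v}:=\max_{g\in\D}\ip{v}{g}$. Starting from $f^0=0$, gradient boosting~\cite{Mason,Friedman} with step size $\alpha$ performs the updates
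\begin{equation}
\label{eq:update}
f^{t+1}=f^t+\alpha\lambda_tg^t,\qquad g^t\in\arg\max_{g\in\D}\ip{r(f^t)}{g},\qquad\lambda_t:=\dn{r(f^t)}.
\end{equation}
Ties may be broken arbitrarily. We call the gradient norm $\lambda_t$ the \emph{edge}.

Kernel boosting is the case in which $\D$ is the unit ball of a reproducing kernel Hilbert space whose kernel $\mathbb{K}$ is bounded by one. Let $K$ be the matrix with entries $\mathbb{K}(x_i,x_j)/n$, and let $1\ge\mu_1\ge\dots\ge\mu_n\ge0$ be its eigenvalues. Then $\dn{v}=\en{K^{1/2}v}$, and the update becomes $f^{t+1}=f^t+\alpha Kr(f^t)$, as in~\cite{WYW}.

The error of an iterate and the gold standard up to time $T$ are
\[
\ell_t:=\en{f^t-f^*}\qquad\text{and}\qquad\rho_T:=\min_{0\le t\le T}\ell_t.
\]
We seek a computable index $\Th\le T$ such that $\ell_{\Th}^2\lesssim\rho_T^2+1/n$ with high probability, with a constant that does not depend on $n$, $T$ or $f^*$.

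\subsection{Localized complexity and the noise barrier}

For $z\in\R^n$, define the localized complexity and the \emph{barrier} by
\[
G_z(\delta):=\max\{\ip{z}{g}\mid g\in\F,\ \en{g}\le\delta\},\qquad
\Delta_z(\lambda):=\min\{\en{z-v}\mid\dn{v}\le\lambda\}.
\]
Thus $\Delta_z(\lambda)$ is the amount of $z$ that must be fitted in order to bring its edge down to $\lambda$. As shown in Appendix~\ref{app:dual}, the two functions are related by
\begin{equation}
\label{eq:dual}
\Delta_z(\lambda)=\sup_{\delta>0}\frac{(G_z(\delta)-\lambda)_+}{\delta}\qquad\text{for }\lambda>0.
\end{equation}
The barrier is the distance to a symmetric convex set, so it is even, convex and $1$-Lipschitz in $z$. In $\lambda$, it is continuous and decreases to zero. Replacing $v$ by $bv$ shows that
\begin{equation}
\label{eq:shrink}
\Delta_z(b\lambda)\le\Delta_z(\lambda)+(1-b)\en{z}\qquad\text{for }b\in[0,1].
\end{equation}

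\section{Main results}
\label{sec:main}

Throughout, $c$ denotes a universal constant whose value may change between appearances.

\subsection{Assumptions}
\label{sec:ass}

Our first theorem needs only the following condition on the loss.

\paragraph{Curvature condition.} For some $B\in(0,\infty]$ and $0<m\le M$, we have $f^*\in[-B,B]^n$. Each function $\phi(y,\cdot)$ is twice continuously differentiable, with $0\le\phi''\le M$ on $\R$ and $\phi''\ge m$ on $[-B,B]$.

\medskip
We always take $\alpha\in(0,1/M]$, and set $\beta:=1-\alpha M/2\in[\frac12,1)$. The stopping rule also uses a random vector $w$ that we can simulate and that is comparable to the noise.

\paragraph{Noise condition.} Each of $\xi$ and $w$ has independent centered coordinates, which are either all Gaussian with variance at most $\sigma^2$ or all bounded by $\sigma$. For some $\gamma\ge1$ and every even convex Lipschitz function $F$,
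\begin{equation}
\label{eq:noise}
\E F(w/\gamma)\le\E F(\xi)\le\E F(w).
\end{equation}

If the law of $\xi$ is known, we can give $w$ the same law, so that $\gamma=1$. If we only know that $|\xi_i|\le\sigma$ and $\E|\xi_i|\ge2\sigma/\gamma$, then~\eqref{eq:noise} holds for $w$ uniform on $\{\pm\sigma\}^n$ (see Appendix~\ref{app:noise}). The three standard losses are covered as follows.
\begin{itemize}
\item \emph{$L^2$-boost.} For $\phi(y,a)=\frac12(y-a)^2$, take $m=M=1$ and $B=\infty$. Gaussian errors with unknown standard deviations in $[\sigma/\gamma,\sigma]$ are handled by $w\sim N(0,\sigma^2I)$.
\item \emph{LogitBoost.} For $\phi(y,a)=\log(1+e^{-ya})$ with $y=\pm1$, take $M=\frac14$ and $m=(2+e^B+e^{-B})^{-1}$. Here $|\xi_i|\le1$ and $\E|\xi_i|\ge2m$, so we take $\sigma=1$ and $\gamma=1/m$. The iterates need not be bounded.
\item \emph{AdaBoost.} Continue the loss $e^{-ya}$ by its second-order Taylor polynomial for margins $ya<-B$. Then $m=e^{-B}$, $M=\sigma=e^B$ and $\gamma=2e^{2B}$. The iterates are those of the exponential loss until some training margin $Y_if^t_i$ falls below $-B$. Our statements about AdaBoost refer to horizons up to that time.
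\end{itemize}

When $\gamma>1$, we need the complexity to be insensitive to constant factors in the noise level. Put $\tau:=\sigma/\sqrt n$, and define
\[
\G(\delta):=\E G_w(\delta)+\tau\delta,\qquad\Phi(\lambda):=\frac{\lambda}{\G^{-1}(\lambda)}.
\]
The function $\G$ is an increasing concave bijection of $(0,\infty)$. Hence $\Phi$ is non-increasing, and we extend it to $\lambda=0$ by continuity. The usual critical radius solves $\G(\delta_n)=\delta_n^2$, so it is the single value $\Phi(\delta_n^2)$ of this function.

\paragraph{Regularity.} The class $\D$ is \emph{regular}, with parameters $\theta,c_0\in(0,1]$, if $\G(k\delta)\ge c_0k^\theta\G(\delta)$ for all $\delta>0$ and $k\ge1$.

\medskip
For a regular class we have $\G^{-1}(\lambda)\le(k/c_0)^{1/\theta}\G^{-1}(\lambda/k)$, and therefore
\begin{equation}
\label{eq:double}
\Phi(\lambda/k)\le(k/c_0)^{1/\theta}\,\Phi(\lambda)\qquad\text{for all }\lambda\ge0,\ k\ge1.
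\end{equation}

\subsection{Two-sided bounds in terms of the localized complexity}

Our bounds involve three more observable quantities. They are the smallest edge so far, the \emph{rebound} of the edge, and the \emph{overshoot} of the iterate:
\[
\ul_s:=\min_{t\le s}\lambda_t,\qquad R_s:=\lambda_s/\ul_s,\qquad\omega_s:=\min_{f\in[-B,B]^n}\en{f^s-f}.
\]
If an edge vanishes, the run is constant from then on, and we set $0/0=1$. For $L^2$-boost, the overshoot is zero.

\begin{theorem}
\label{thm:law}
Under the curvature condition, for every class $\D$, every realization of the responses and every $s\ge0$,
\begin{subequations}
\begin{align}
\ell_s&\ge\max\Big\{\rho_s,\ \frac1M\Delta_\xi(\lambda_s),\ \omega_s\Big\},\label{eq:lower}\\
\ell_s&\le\sqrt{\frac Mm}\,\rho_s+\frac2m\Delta_\xi\Big(\frac{\beta\lambda_s}{R_s}\Big)+2\omega_s.\label{eq:upper}
\end{align}
\end{subequations}
\end{theorem}

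\noindent The proof is in Section~\ref{sec:pflaw}. Apart from constants, the two bounds differ only by the factor $\beta/R_s$ inside the barrier. The next result controls this factor.

\begin{proposition}
\label{prop:edge}
Under the curvature condition, the following hold for all $s\ge0$.
\begin{enumerate}
\item[(a)] For kernel boosting, $R_s=1$.
\item[(b)] For every class, $R_s\le\frac{2-\beta}{\beta}(s+1)^{\alpha M/2}$. Consequently,
\begin{equation}
\label{eq:gap}
1-\beta^2/R_s\le\tfrac12\alpha M\big(4+\log(s+1)\big).
\end{equation}
\item[(c)] For every class, $\frac1{s+1}\sum_{t=0}^sR_t\le1+\alpha M$.
\end{enumerate}
\end{proposition}

These results explain the familiar U-shape of the error curve. Consider $L^2$-boost with any class, and times $t\le s\le u$. Since $\ul_s\ge\ul_u$, the upper bound gives $\ell_s\le\ell_t+2\Delta_\xi(\beta\ul_u)$. Applying~\eqref{eq:shrink}, \eqref{eq:gap} and~\eqref{eq:lower}, we obtain
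\[
\ell_s\le\ell_t+2\ell_u+\alpha\big(4+\log(u+1)\big)\en{\xi}.
\]
With small steps, a run therefore cannot move far from the target and then return.

The upper bound is not shared by penalized regularization paths. In a plane with orthonormal coordinates, take the learners $\pm g_1,\pm g_2$, where $g_1=(1,0)$ and $g_2=(\frac12,\frac1{2N})$ for some $N\ge1$. Let $f^*=N^2(g_1+g_2)$ and $\xi=(1,N)$. The optimality conditions show that the Lasso with penalty $\lambda\le1$ has fit $f^*+(1-\lambda)\xi$ and edge $\lambda$. Its error is zero at $\lambda=1$ and exceeds $N/2$ at $\lambda=\frac12$. Yet $\Delta_\xi(\frac12)\le1$, as the choice $v=(0,N)$ shows.

\subsection{Attaining the gold standard}

By Theorem~\ref{thm:law}, once a run has reached its best iterate, any much larger movement is explained by the barrier and the overshoot. The overshoot is observed, and we estimate the barrier by simulation.

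\paragraph{Step 1: calibration.} Draw $w$. Run $L^2$-boost on the responses $w$, with the class $\D$ and step size $\alpha M$, to obtain iterates $h^0=0,h^1,\dots$. For $\lambda>0$, set
\[
\Dh(\lambda):=\en{h^k},\qquad\text{where $k$ is the first index with }\dn{w-h^k}\le\lambda.
\]
(Should it be needed, $\Dh(0)$ is the norm of the projection of $w$ onto the span of $\D$.)

\paragraph{Step 2: selection.} Define the tolerances $q_s:=\frac4m\Dh(\beta\ul_s)+2\omega_s$, and choose
\begin{equation}
\label{eq:rule}
\Th\in\arg\min_{0\le t\le T}\Big\{q_t+\max_{t\le s\le T}\big(\en{f^s-f^t}-q_s\big)_+\Big\}.
\end{equation}

The rule accesses the class only through the weak learner. It does not use $\gamma$, $\theta$, $c_0$ or the confidence level. To state its guarantee, let $\Db(\lambda):=\E\Delta_w(\lambda)$, fix $\eta\in(0,\frac12]$, and put
\[
\eps:=\sigma\sqrt{\log(2/\eta)/n}.
\]

\begin{theorem}
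\label{thm:rule}
Suppose that the curvature and noise conditions hold. With probability at least $1-\eta$, the following bounds hold simultaneously for all horizons $T$.
\begin{enumerate}
\item[(a)] For every class,
\[
\ell_{\Th}\le\frac cm\,\min_{t\le T}\Big\{M\ell_t+\Db(\beta^2\ul_t)+\eps\Big\}.
\]
\item[(b)] If the class is regular, then
\[
\ell_{\Th}\le\frac{c\gamma}m\,\min_{t\le T}\Big(\frac{16\gamma R_t}{c_0}\Big)^{1/\theta}\big(M\ell_t+\eps\big).
\]
\item[(c)] If $\gamma=1$, then for every class,
\[
\ell_{\Th}\le\frac cm\Big\{M\rho_T+\eps+\sigma\alpha M\log(T+2)\Big\}.
\]
\end{enumerate}
\end{theorem}

\noindent The proof is in Section~\ref{sec:pfrule}. The comparison is with the realized errors of the run on the full sample, and the horizon may depend on the data. The remainder $\eps$ does not grow with the number of candidates. Since $\E\xi=0$, the excess population loss of any $f$ is at most $\frac M2\en{f-f^*}^2$, so each part also bounds the excess risk for $\phi$.

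The same proof turns Theorem~\ref{thm:law} into a statement about the deterministic function $\Phi$.

\begin{corollary}
\label{cor:law}
For a regular class, on the event of Theorem~\ref{thm:rule}, we have for all $s\ge0$
\[
C^{-1}\big\{\rho_s+\Phi(\lambda_s)+\omega_s\big\}\le\ell_s+\eps\le C\big\{\rho_s+R_s^{1/\theta}\Phi(\lambda_s)+\omega_s+\eps\big\},
\]
where $C$ depends only on $(m,M,\gamma,\theta,c_0)$.
\end{corollary}

\section{Consequences for various classes of weak learners}
\label{sec:ex}

In this section the curvature and noise conditions are in force, and $w$ is either $N(0,\sigma^2I)$ or uniform on $\{\pm\sigma\}^n$. We say that the rule \emph{attains the gold standard with constant $C$} if, for every $\eta\in(0,\frac12]$,
\begin{equation}
\label{eq:gold}
\en{f^{\Th}-f^*}^2\le C\Big\{\min_{0\le t\le T}\en{f^t-f^*}^2+\frac{\sigma^2\log(2/\eta)}n\Big\}
\end{equation}
with probability at least $1-\eta$.

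\subsection{Kernel classes}

We impose the tail condition of Yang et al.~\cite{YPW} at every scale:
\begin{equation}
\label{eq:tail}
\sum_{j>k}\mu_j\le A\,k\,\mu_{k+1}\qquad\text{for }1\le k<n.
\end{equation}
It holds with $A$ independent of $n$ under polynomial decay $\mu_j\asymp j^{-2b}$ with $b>\frac12$, and under exponential decay $\mu_j\asymp\exp(-aj^b)$ with $a,b>0$.

\begin{corollary}
\label{cor:kernel}
Under condition~\eqref{eq:tail}, kernel boosting with any step size $\alpha\le1/M$ and any horizon attains the gold standard with a constant depending only on $(m,M,\gamma,A)$.
\end{corollary}

For LogitBoost and AdaBoost, the only requirement on the distribution of the labels is thus that the log-odds be bounded.

The rule inherits every bound on the best iterate, without knowing which bound applies. In the setting of~\cite{WYW}, the proof given there bounds the mean of $\ell_1^2,\dots,\ell_T^2$ by a multiple of $\delta_n^2$ for $T\asymp\delta_n^{-2}$, so $f^{\Th}$ attains this rate. It can also do much better. Take $L^2$-boost with $\mu_j\asymp j^{-2b}$ and a fixed step size, and let $f^*$ be a leading eigenvector with $\en{f^*}=1$. Then $\E\ell_t^2\lesssim e^{-2\alpha\mu_1t}+\sigma^2t^{1/(2b)}/n$, so the gold standard is at most of order $(\log n)^{1/(2b)}/n$. After $\delta_n^{-2}$ steps, the variance alone is of order $n^{-2b/(2b+1)}$.

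\subsection{Decision trees and general dictionaries}

Suppose that the covariates lie in $\R^p$, that $n\ge2$, and that at least one coordinate takes $n$ distinct values. The design is otherwise arbitrary. Let $\D_J$ consist of the axis-parallel trees with at most $J\ge2$ leaves and with leaf values in $[-1,1]$.

\begin{corollary}
\label{cor:trees}
Suppose that $\alpha M\log(T+1)\le1$.
\begin{enumerate}
\item[(a)] Boosting the class $\D_2$ of stumps attains the gold standard with a constant depending only on $(m,M,\gamma,p)$.
\item[(b)] Boosting $\D_J$ attains it with constant $C(\log n)^{4p+2}$, where $C$ depends only on $(m,M,\gamma,p,J)$.
\end{enumerate}
For an arbitrary step size $\alpha\le1/M$, both claims hold if the minimum in~\eqref{eq:gold} is restricted to the times with $R_t\le101$. These times make up at least $99\%$ of every initial segment of the run.
\end{corollary}

When the law of the noise is known, no condition on the class is needed. The following special case of Theorem~\ref{thm:rule}(c) includes componentwise boosting with any number of predictors and any correlations among them. It also includes exact least-squares trees of any depth.

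\begin{corollary}
\label{cor:all}
Suppose that $Y\sim N(f^*,\sigma^2I)$ with $\sigma$ known, and that $\alpha\log(T+2)\le n^{-1/2}$. For every class $\D$ and every $f^*\in\R^n$, $L^2$-boost attains the gold standard with a universal constant.
\end{corollary}

\section{Proof of main results}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:law}}
\label{sec:pflaw}

The proof rests on the fact that a boosting step decreases a whole family of tilted losses.

\begin{lemma}
\label{lem:tilt}
Each step of~\eqref{eq:update} satisfies
\begin{equation}
\label{eq:descent}
\Ln(f^{t+1})\le\Ln(f^t)-\alpha\beta\lambda_t^2.
\end{equation}
If $\dn{v}\le\beta\lambda_t$, then this step does not increase the function $f\mapsto\Ln(f)+\ip{v}{f}$.
\end{lemma}

\begin{proof}
Since $\phi''\le M$ and $\en{g^t}\le1$, Taylor's theorem gives $\Ln(f^{t+1})\le\Ln(f^t)-\alpha\lambda_t^2+\frac M2\alpha^2\lambda_t^2$, which is~\eqref{eq:descent}. The linear term changes by $\alpha\lambda_t\ip{v}{g^t}\le\alpha\beta\lambda_t^2$.
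\end{proof}

\paragraph{Lower bound.} The vector $r(f^s)$ has edge $\lambda_s$, so that
\[
\Delta_\xi(\lambda_s)\le\en{r(f^*)-r(f^s)}\le M\ell_s.
\]
We have $\omega_s\le\ell_s$ because $f^*\in[-B,B]^n$, and $\rho_s\le\ell_s$ by definition.

\paragraph{Upper bound.} Consider the Bregman divergence
\[
D(f):=\Ln(f)-\Ln(f^*)+\ip{\xi}{f-f^*}.
\]
It is an average of convex functions of single coordinates, the $i$th of which is minimized at $f_i^*$. Clipping $f$ to $[-B,B]^n$ therefore does not increase $D$. The clipped version of $f^t$ is at distance at least $\ell_t-\omega_t\ge0$ from $f^*$, so the curvature condition gives
\begin{equation}
\label{eq:breg}
\frac m2(\ell_t-\omega_t)^2\le D(f^t)\le\frac M2\ell_t^2\qquad\text{for all }t.
\end{equation}

Fix $t\le s$, and write $\Delta:=\Delta_\xi(\beta\ul_s)$. Choose $v$ with $\dn{v}\le\beta\ul_s$ and $\en{\xi-v}=\Delta$. Lemma~\ref{lem:tilt} applies with this $v$ to every step between times $t$ and $s$. Up to an additive constant, the tilted loss equals $D(f)-\ip{\xi-v}{f-f^*}$. Hence
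\[
D(f^s)\le D(f^t)+\ip{\xi-v}{f^s-f^t}\le D(f^t)+\Delta(\ell_s+\ell_t).
\]
Set $y:=\ell_s-\omega_s$, $d:=\Delta/m$ and $\kappa:=M/m\ge1$. By~\eqref{eq:breg}, we have $y^2\le\kappa\ell_t^2+2d(y+\omega_s+\ell_t)$. Completing the square,
\[
(y-d)^2\le\kappa\ell_t^2+2d\ell_t+d^2+2d\omega_s\le(\sqrt\kappa\,\ell_t+d+\omega_s)^2.
\]
Thus $\ell_s\le\sqrt\kappa\,\ell_t+2d+2\omega_s$, and minimizing over $t\le s$ proves~\eqref{eq:upper}.\qed

\subsection{Proof of Proposition~\ref{prop:edge}}

For part (a), the mean value theorem gives $r(f^{t+1})=(I-\alpha WK)r(f^t)$, where $W$ is diagonal with entries in $[0,M]$. Hence
\[
K^{1/2}r(f^{t+1})=(I-\alpha K^{1/2}WK^{1/2})K^{1/2}r(f^t).
\]
The symmetric matrix in parentheses has eigenvalues in $[0,1]$, so $\lambda_{t+1}\le\lambda_t$.

For the other parts, fix $t\le s$. By~\eqref{eq:descent} and the convexity of $\Ln$,
\[
\alpha\beta\sum_{u=t}^s\lambda_u^2\le\Ln(f^t)-\Ln(f^{s+1})\le\ip{r(f^t)}{f^{s+1}-f^t}\le\alpha\lambda_t\sum_{u=t}^s\lambda_u.
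\]
The Cauchy--Schwarz inequality then yields
\begin{equation}
\label{eq:avg}
\lambda_t\ge\frac{\beta}{s-t+1}\sum_{u=t}^s\lambda_u\qquad\text{for all }t\le s.
\end{equation}

To prove (b), let $S_k:=\lambda_{s-k+1}+\dots+\lambda_s$. For $2\le k\le s+1$, inequality~\eqref{eq:avg} says that $S_k-S_{k-1}\ge\beta S_k/k$. By Bernoulli's inequality,
\[
S_k\ge\Big(1+\frac{\beta}{k-\beta}\Big)S_{k-1}\ge\Big(\frac{k+1-\beta}{k-\beta}\Big)^\beta S_{k-1}.
\]
The product telescopes, so $S_k\ge k^\beta\lambda_s/(2-\beta)$ for $1\le k\le s+1$. Using~\eqref{eq:avg} once more, we get $\lambda_t\ge\frac\beta{2-\beta}(s+1)^{\beta-1}\lambda_s$, which is the bound on $R_s$. With $\nu:=\alpha M/2$, it follows that $\beta^2/R_s\ge(1-\nu)^4(s+1)^{-\nu}\ge1-4\nu-\nu\log(s+1)$, which is~\eqref{eq:gap}.

To prove (c), split $\{0,\dots,s\}$ into maximal intervals on which $\ul$ is constant. Each interval begins at a time $t$ with $\lambda_t=\ul_t$. By~\eqref{eq:avg}, the mean rebound on that interval is at most $1/\beta\le1+\alpha M$.\qed

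\subsection{Proof of Theorem~\ref{thm:rule} and Corollary~\ref{cor:law}}
\label{sec:pfrule}

We use three lemmas, whose proofs are in the appendix. The first shows that the calibration run approximates the barrier of $w$.

\begin{lemma}
\label{lem:cal}
For every $\lambda\ge0$, the quantity $\Dh(\lambda)$ is well defined, and $\Delta_w(\lambda)\le\Dh(\lambda)\le2\Delta_w(\beta\lambda)$.
\end{lemma}

The edges depend on the data, so we need to control the barrier uniformly in its argument.

\begin{lemma}
\label{lem:conc}
With probability at least $1-\eta$, for both $z\in\{\xi,w\}$ and all $\lambda\ge0$,
\[
\tfrac34\E\Delta_z(\lambda)-c\eps\le\Delta_z(\lambda)\le\tfrac54\E\Delta_z(\lambda)+c\eps.
\]
\end{lemma}

The third lemma is a counterpart of~\eqref{eq:dual} for expectations.

\begin{lemma}
\label{lem:phi}
For every class and every $\lambda\ge0$, we have $\frac12\Phi(2\lambda)-\tau\le\Db(\lambda)\le c\,\Phi(\lambda/2)$.
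\end{lemma}

We work on the event of Lemma~\ref{lem:conc}. Since $\Delta_{w/\gamma}(\lambda)=\Delta_w(\gamma\lambda)/\gamma$, the noise condition gives $\Db(\gamma\lambda)/\gamma\le\E\Delta_\xi(\lambda)\le\Db(\lambda)$. Together with Lemma~\ref{lem:cal}, this implies that for all $\lambda\ge0$,
\begin{equation}
\label{eq:compare}
\Delta_\xi(\lambda)\le2\Dh(\lambda)+c\eps\qquad\text{and}\qquad\Dh(\lambda)\le\tfrac52\Db(\beta\lambda)+c\eps.
\end{equation}
Together with the lower bound~\eqref{eq:lower}, it also implies that for all $t$,
\begin{equation}
\label{eq:cert}
\Db(\gamma\lambda_t)\le\tfrac43\gamma\big(\Delta_\xi(\lambda_t)+c\eps\big)\le c\gamma(M\ell_t+\eps).
\end{equation}

\paragraph{Part (a).} Fix $t\le T$, and let $b_t$ denote the maximum appearing in~\eqref{eq:rule}. For any $s\ge t$, inequalities~\eqref{eq:upper} and~\eqref{eq:compare} give
\[
\en{f^s-f^t}\le\ell_t+\ell_s\le\big(1+\sqrt{M/m}\big)\ell_t+q_s+\frac{c\eps}m.
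\]
Hence $b_t\le\frac cm(M\ell_t+\eps)$. By~\eqref{eq:compare} and the bound $\omega_t\le\ell_t$, we also have
\[
q_t\le\frac cm\big\{M\ell_t+\Db(\beta^2\ul_t)+\eps\big\}.
\]
If $\Th\ge t$, then $\en{f^{\Th}-f^t}\le b_t+q_{\Th}$. If $\Th<t$, then $\en{f^{\Th}-f^t}\le b_{\Th}+q_t$. Since $b_{\Th}+q_{\Th}\le b_t+q_t$, in both cases
\[
\ell_{\Th}\le\ell_t+2(b_t+q_t).
\]
Substituting the bounds on $b_t$ and $q_t$ proves (a).

\paragraph{Part (b).} Since $\tau\le\eps$, Lemma~\ref{lem:phi} and~\eqref{eq:cert} give
\begin{equation}
\label{eq:cert2}
\Phi(2\gamma\lambda_t)\le2\Db(\gamma\lambda_t)+2\tau\le c\gamma(M\ell_t+\eps).
\end{equation}
Next, $\beta^2\ul_t\ge\lambda_t/(4R_t)$. By Lemma~\ref{lem:phi} and~\eqref{eq:double},
\[
\Db(\beta^2\ul_t)\le c\,\Phi\Big(\frac{\lambda_t}{8R_t}\Big)\le c\Big(\frac{16\gamma R_t}{c_0}\Big)^{1/\theta}\Phi(2\gamma\lambda_t).
\]
Inserting these two bounds into (a) proves (b).

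\paragraph{Part (c).} We have $\E\en{w}\le\sigma$, so~\eqref{eq:shrink} and~\eqref{eq:gap} give
\[
\Db(\beta^2\ul_t)\le\Db(\lambda_t)+c\,\sigma\alpha M\log(t+2).
\]
Now apply~\eqref{eq:cert} with $\gamma=1$, and insert the result into (a).

\paragraph{Corollary~\ref{cor:law}.} The left inequality follows from~\eqref{eq:lower}, \eqref{eq:cert2} and~\eqref{eq:double}. For the right inequality, Lemmas~\ref{lem:conc} and~\ref{lem:phi} give $\Delta_\xi(\beta\ul_s)\le c\,\Phi(\lambda_s/(4R_s))+c\eps$. It remains to apply~\eqref{eq:double} and~\eqref{eq:upper}.\qed

\subsection{Proof of Corollary~\ref{cor:kernel}}

By Theorem~\ref{thm:rule}(b) and Proposition~\ref{prop:edge}(a), it suffices to verify regularity. The set $\{g\in\F\mid\en{g}\le\delta\}$ contains the ellipsoid with squared semi-axes $\min\{\delta^2,\mu_j\}$, and is contained in $\sqrt2$ times that ellipsoid. The Khintchine--Kahane inequality therefore gives the standard estimate~\cite{Men}
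\[
\G(\delta)\asymp\tau\sqrt{S(\delta^2)},\qquad\text{where }S(u):=u+\sum_j\min\{u,\mu_j\},
\]
with universal constants. Suppose that exactly $k$ eigenvalues exceed $u$, so that the right derivative is $S'(u)=k+1$. If $k\ge1$, condition~\eqref{eq:tail} gives $S(u)\le(k+1)u+Aku$. If $k=0$, it gives $S(u)\le u+(1+A)\mu_1\le(2+A)u$. In both cases $uS'(u)/S(u)\ge1/(2+A)$. Integrating this inequality shows that the class is regular, with $\theta=1/(2+A)$ and a universal $c_0$.\qed

\subsection{Proof of Corollary~\ref{cor:trees}}

We compare $\G$ with the function $\psi(\delta):=\min\{\sigma\delta,\tau\sqrt\delta\}+\tau\delta$, which satisfies $\psi(k\delta)\ge\sqrt k\,\psi(\delta)$ for $k\ge1$. We always have $\E G_w(\delta)\le\sigma\delta$. Since $G_w$ is constant on $[1,\infty)$, it is enough to estimate it for $\delta\le1$.

\paragraph{Lower bound.} Order the covariates by a coordinate without ties. Split them into $k=\min\{n,\lfloor1/\delta\rfloor\}$ consecutive blocks, each of size at least $n/(2k)$. The indicator of a block is a difference of two stumps, so every function equal to $\pm\delta/2$ on each block belongs to $\F$. Choosing the signs to agree with the block sums of $w$ gives $\E G_w(\delta)\gtrsim\sigma\delta\sqrt{k/n}$. Hence $\G\gtrsim\psi$.

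\paragraph{Upper bound for stumps.} Every element of $\F$ is a sum of $2p$ monotone functions of single coordinates, each bounded by one. Bounded monotone functions have metric entropy at most $c/\varepsilon$ at scale $\varepsilon$, in $L^2$ of any probability measure~\cite[Theorem~2.7.5]{VW}. Dudley's entropy integral then gives $\E G_w(\delta)\le cp\,\tau\sqrt\delta$. So the class is regular, with $\theta=\frac12$ and $c_0\gtrsim1/p$.

\paragraph{Upper bound for trees.} Replace each coordinate by its rank, breaking ties arbitrarily, and let $L:=\lceil\log_2n\rceil+1$. The dyadic boxes of ranks form $L^p$ partitions of the sample, and every leaf of a tree is a disjoint union of at most $(2L)^p$ such boxes. At most $L^p/\delta$ dyadic boxes contain $\delta n$ or more points. Let $P$ be the orthogonal projection onto the span of their indicators. Then
\[
G_w(\delta)\le\delta\en{Pw}+J(2L)^p\max_Q\big|\ip{w}{(I-P)\mathbf 1_Q}\big|,
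\]
where $Q$ ranges over the remaining non-empty dyadic boxes. The first term has mean at most $\tau\sqrt{\delta L^p}$. The maximum is over at most $nL^p$ variables, each sub-Gaussian with parameter $\tau\sqrt\delta$. Thus $\E G_w(\delta)\le C_{p,J}L^{p+1/2}\tau\sqrt\delta$. So the class is regular, with $\theta=\frac12$ and with $1/c_0$ at most a multiple of $L^{p+1/2}$.

\medskip
If $\alpha M\log(T+1)\le1$, then Proposition~\ref{prop:edge}(b) gives $R_t\le3\sqrt e$ for all $t\le T$. Claims (a) and (b) follow by squaring the bound in Theorem~\ref{thm:rule}(b). The last claim follows in the same way, using Proposition~\ref{prop:edge}(c) and Markov's inequality for the non-negative numbers $R_t-1$.\qed

\section{Discussion}

We have shown that the localized complexity describes the overfitting of boosting from both sides, along an individual run and for an arbitrary class of weak learners. Because this description is indexed by an observable quantity, it gives a rule that matches the best iterate without linearity, continuity in the data, or smoothness of the target.

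Several questions remain. For binary labels and irregular classes, such as high-dimensional dictionaries, we obtain only Theorem~\ref{thm:rule}(a), and we do not know whether the gold standard is attainable. We also do not know whether the dependence on the rebound is necessary for greedy boosting with a fixed step size. Our constants have not been optimized, and our results concern the error at the design points. The curvature condition is imposed on $\phi$ itself, whereas~\cite{WYW} imposes it on the population loss. Finally, the rule selects among iterates that have already been computed. Sequential rules face additional obstructions even for linear updates~\cite{BHR}, and it would be useful to know their exact cost for general boosting.

\appendix

\section{Proof of technical lemmas}

We use the following consequence of Gaussian concentration and of Talagrand's inequality for convex functions~\cite[Chapters~2 and~4]{Ledoux}. Let $z$ have independent coordinates that are all Gaussian with variance at most $\sigma^2$, or all bounded by $\sigma$. If $F$ is convex and $1$-Lipschitz with respect to $\en{\cdot}$, then for universal constants $c_1,c_2>0$,
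\begin{equation}
\label{eq:tal}
\Prob\big[|F(z)-\E F(z)|>u\tau\big]\le c_1e^{-c_2u^2}\qquad\text{for all }u\ge0.
\end{equation}

\subsection{Proof of identity~\eqref{eq:dual}}
\label{app:dual}

Suppose that $\dn{v}\le\lambda$, and that $g\in\F$ satisfies $\en{g}\le\delta$. Then $\ip{z}{g}\le\lambda+\delta\en{z-v}$, so the supremum in~\eqref{eq:dual} is at most $\Delta_z(\lambda)$.

Conversely, suppose that $\Delta_z(\lambda)>0$, and let $v$ attain it. Since $\lambda>0$, the Karush--Kuhn--Tucker conditions apply. They show that $z-v$ is a positive multiple of some $g\in\F$ with $\ip{v}{g}=\lambda$. For $\delta=\en{g}$, we get $G_z(\delta)\ge\ip{z}{g}=\lambda+\delta\Delta_z(\lambda)$.\qed

\subsection{Verification of the noise condition}
\label{app:noise}

In the Gaussian case, each vector in the list $w/\gamma,\ \xi,\ w$ is distributed as the previous one plus an independent centered Gaussian vector. Hence~\eqref{eq:noise} follows from Jensen's inequality.

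In the bounded case, given $\xi$, draw the $w_i\in\{\pm\sigma\}$ independently with conditional means $\xi_i$. Then $w$ is uniform on $\{\pm\sigma\}^n$, and Jensen's inequality gives $\E F(\xi)\le\E F(w)$. For the other direction, let $\xi'$ be an independent copy of $\xi$, and let $\varepsilon_i$ be independent uniform signs. Put $a_i:=\frac12\E|\xi_i-\xi_i'|$, so that $a_i\ge\frac12\E|\xi_i|\ge\sigma/\gamma$. Since $F$ is even and convex,
\[
\E F(\xi)\ge\E F\Big(\frac{\xi-\xi'}2\Big)=\E F\Big(\big(\tfrac12\varepsilon_i|\xi_i-\xi_i'|\big)_i\Big)\ge\E F\big((\varepsilon_ia_i)_i\big).
\]
The last expression is even and convex in each $a_i$, and hence non-decreasing for $a_i\ge0$. It is therefore at least $\E F(w/\gamma)$.\qed

\subsection{Proof of Lemma~\ref{lem:cal}}

For $\lambda=0$ we have $\Dh(0)=\Delta_w(0)$, so let $\lambda>0$. The calibration run uses a loss with curvature one and the step size $\alpha M$, so Lemma~\ref{lem:tilt} applies to it with the same $\beta$. By~\eqref{eq:descent}, its squared edges are summable. Hence the index $k$ defining $\Dh(\lambda)$ is finite. Since $\dn{w-h^k}\le\lambda$, we have $\Delta_w(\lambda)\le\en{h^k}$.

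Now let $v$ attain $\Delta_w(\beta\lambda)$, and put $a:=w-v$. All edges before time $k$ exceed $\lambda$. By Lemma~\ref{lem:tilt}, the first $k$ steps do not increase $\frac12\en{w-h}^2+\ip{v}{h}$, which equals $\frac12\en{h-a}^2$ up to a constant. Thus $\en{h^k-a}\le\en{a}$, and so $\en{h^k}\le2\en{a}=2\Delta_w(\beta\lambda)$.\qed

\subsection{Proof of Lemma~\ref{lem:conc}}

Fix $z\in\{\xi,w\}$, and let $H(\lambda):=\E\Delta_z(\lambda)$. By dominated convergence, $H$ is continuous and decreases to zero. For each integer $k\ge1$, define $\lambda^{(k)}:=\min\{\lambda\ge0\mid H(\lambda)\le k\tau\}$, so that $H(\lambda^{(k)})=\min\{k\tau,H(0)\}$. By~\eqref{eq:tal} and a union bound, the inequalities
\[
\big|\Delta_z(\lambda^{(k)})-H(\lambda^{(k)})\big|\le(k/4+u)\tau\qquad\text{for all }k\ge1
\]
hold with probability at least $1-ce^{-c_2u^2}$. This probability is at least $1-\eta/2$ when $u$ is a large enough multiple of $\sqrt{\log(2/\eta)}$.

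Given $\lambda\ge0$, let $k\ge0$ be the integer with $k\tau\le H(\lambda)<(k+1)\tau$. Then $\lambda\ge\lambda^{(k+1)}$, and monotonicity gives
\[
\Delta_z(\lambda)\le\big(\tfrac54(k+1)+u\big)\tau\le\tfrac54H(\lambda)+(u+2)\tau.
\]
If $k\ge2$, then $\lambda\le\lambda^{(k-1)}$ and $H(\lambda^{(k-1)})=(k-1)\tau$, so that
\[
\Delta_z(\lambda)\ge\big(\tfrac34(k-1)-u\big)\tau\ge\tfrac34H(\lambda)-(u+2)\tau.
\]
If $k\le1$, the right-hand side is negative and this lower bound is trivial. Finally, $(u+2)\tau\le c\eps$.\qed

\subsection{Proof of Lemma~\ref{lem:phi}}

By continuity, we may assume that $\lambda>0$. Taking $\delta=\G^{-1}(2\lambda)$ in~\eqref{eq:dual} gives
\[
\Db(\lambda)\ge\frac{\E G_w(\delta)-\lambda}\delta=\frac\lambda\delta-\tau=\tfrac12\Phi(2\lambda)-\tau.
\]
For the upper bound, let $\delta_j:=2^{-j}\G^{-1}(\lambda/2)$ for $j\ge0$. The function $G_w(\delta)$ is non-decreasing, and $G_w(\delta)/\delta$ is non-increasing. Splitting the supremum in~\eqref{eq:dual} at the points $\delta_j$, we find that
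\[
\Delta_w(\lambda)\le\frac{G_w(\delta_0)}{\delta_0}+\sum_{j\ge0}\frac{2(G_w(\delta_j)-\lambda)_+}{\delta_j}.
\]
Each $G_w(\delta_j)$ has mean at most $\lambda/2$. It is a convex and $\delta_j$-Lipschitz function of $w$, so its variance is at most $c\tau^2\delta_j^2$ by~\eqref{eq:tal}. The inequality $(y-\lambda/2)_+\le y^2/(2\lambda)$ then gives $\E(G_w(\delta_j)-\lambda)_+\le c\tau^2\delta_j^2/\lambda$. Summing over $j$ and using $\tau\delta_0\le\lambda/2$, we conclude that
\[
\Db(\lambda)\le\frac\lambda{2\delta_0}+\frac{c\tau^2\delta_0}\lambda\le c\,\frac{\lambda}{2\delta_0}=c\,\Phi(\lambda/2).
\]
This completes the proof.\qed

\end{document}
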